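# Depth and Expressivity of Wasserstein Pooling Layers for Uncertainty Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional Gaussian Process networks transport Gaussians through affine operators and downsample them with Wasserstein barycentres. On means, any stack of these two operations reduces to one linear map. We ask what such a stack computes on standard deviations. It does not reduce: for every $L$, some network with $L+1$ pooling layers is polynomially far from every network with $L$ pooling layers, whatever their width. Nevertheless, depth beyond one barely helps in the worst case. For the natural class of uncertainty responses on $n$ inputs, the 2-concave lattice norms, the optimal approximation factor is $\sqrt n$ without pooling and at most $n^{1/4}$ with one pooling layer. With unlimited depth and width it is still at least $c\,n^{1/4}/\sqrt{\log n}$, as we show with an explicit outlier detection task. Both lower bounds also hold for linear embeddings into iterated $\ell_1/\ell_2$ sums, extending a theorem of Kwapień and Schütt from $L_1$ to arbitrary depth.

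**Keywords:** Gaussian Processes, Wasserstein Barycentres, Depth Separation, Banach Lattices

## 1 Introduction

Single-pass uncertainty quantification often attaches a mean and a variance to every hidden unit and updates both deterministically (Gast and Roth, 2018). The Distributional Gaussian Process (DistGP) networks of Popescu et al. (2022) do this with three components: an affine operator, a GP activation with a Wasserstein-2 kernel, and pooling by Wasserstein barycentres. The last was introduced to stand in for average pooling in ResNet and DenseNet architectures.

Ordinary average pooling is itself a convolution, so it adds nothing to what linear layers can express. Barycentre pooling is different, because it averages standard deviations whereas the affine operator adds variances. Even with every activation removed, the network acts nonlinearly on uncertainty. We call this activation-free part the *backbone*, and ask: **which maps from input uncertainty to output uncertainty can a backbone compute, and how does the answer depend on the number of pooling layers?**

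### 1.1 Nested norms and depth separation

A backbone computes nested $\ell_1$ and $\ell_2$ sums of its input standard deviations, so the closest earlier work belongs to Banach space theory. Kwapień and Schütt (1989) proved that linear embeddings of $\ell_2^m(\ell_1^m)$ into $L_1$ have distortion at least $c\sqrt m$, which is $c\,n^{1/4}$ in dimension $n=m^2$. Naor and Schechtman (2016) obtained a metric version. This obstruction does not persist with depth, since one pooling layer followed by one affine unit computes that norm exactly.

Qiu (2012) showed that the UMD constants of $k$-fold iterated $L_p(L_q)$ spaces grow exponentially in $k$ when $1<p\ne q<\infty$. These constants are finite at each depth, so they cannot give an unbounded gap between two fixed depths. For ReLU networks, Safran (2026) separated adjacent depths under an exponential bound on width.

We know of no earlier unbounded separation between all adjacent depths of nested $\ell_1/\ell_2$ sums. Nor do we know of a 2-concave lattice norm shown to be far from such sums of every depth.

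### 1.2 Contributions

- We prove a strict hierarchy in the number of pooling layers, with gaps that no increase in width can close (Proposition 2).
- We determine the exponent of the worst-case approximation factor at every depth. It is $1/2$ without pooling and $1/4$ for any positive or unlimited number of pooling layers (Proposition 3).
- We transfer both lower bounds to arbitrary linear embeddings (Proposition 4).
- We construct outliers that an admissible uncertainty score ranks far above the inliers, although no backbone gives them appreciably higher variance on average (Proposition 5).

## 2 Background

This section recalls the two layer operations and the classical results used in the proofs. Products, powers and absolute values of vectors are entrywise, and $e_1,\dots,e_n$ is the standard basis.

### 2.1 Affine operators and pooling on Gaussian layers

Consider units $\mathcal N(\mu_j,\sigma_j^2)$. An *affine unit* with real weights $a_j$ returns

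$$\mathcal N\Big(\sum_j a_j\mu_j,\ \sum_j a_j^2\sigma_j^2\Big).\tag{1}$$

A *pooling unit* with probability weights $\theta_j$ returns the Wasserstein-2 barycentre (Agueh and Carlier, 2011), which is

$$\mathcal N\Big(\sum_j\theta_j\mu_j,\ \Big(\sum_j\theta_j\sigma_j\Big)^2\Big).\tag{2}$$

These are the operations of Sections 3.2 and 3.6 in Popescu et al. (2022).

### 2.2 Tools from convexity and probability

**Theorem A (John, 1948).** An origin-symmetric convex body $B\subset\mathbb R^n$ contains a unique ellipsoid $\mathcal E$ of maximal volume, and $B\subset\sqrt n\,\mathcal E$.

**Theorem B (Section XIII.6 in Feller, 1971).** There is a positive random variable $\xi$ with $\mathbb E e^{-\lambda\xi}=\exp(-\lambda^{2/3})$. Its moments of order below $2/3$ are finite. For independent copies $\xi_i$ and $v_i\ge0$, the sum $\sum_i v_i\xi_i$ has the law of $(\sum_i v_i^{2/3})^{3/2}\xi$.

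**Theorem C (Efron–Stein inequality; Theorem 3.1 in Boucheron et al., 2013).** Let $Z,Z_1,\dots,Z_m$ be square-integrable functions of independent variables $X_1,\dots,X_m$, where $Z_i$ does not depend on $X_i$. Then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.

**Theorem D (Szarek, 1976).** For independent uniform signs $\zeta_i$ and real $x_i$, we have $\mathbb E|\sum_i\zeta_ix_i|\ge\|x\|_2/\sqrt2$.

## 3 Affine–Pooling Backbones

### 3.1 Architecture

**Definition 1.** A *backbone* is a finite directed acyclic graph with $n$ input units and one output unit, in which every non-input unit has type (1) or (2). Its *response* $F:\mathbb R_+^n\to\mathbb R_+$ maps the input standard deviations to the output standard deviation. We write $\mathcal F_L$ for the responses of backbones with at most $L$ pooling units on any directed path, and $\mathcal F_\infty=\bigcup_L\mathcal F_L$.

Width, weights and connectivity are unrestricted. Our lower bounds therefore also cover convolutional weights, skip connections and Lipschitz-normalised weights.

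Let $\mathcal S_{L+1}$ be the set of finite sums of elements of $\mathcal F_L$. Merging consecutive affine units and absorbing nonnegative scalars gives

$$\mathcal F_0=\{\sigma\mapsto\|a\sigma\|_2: a\in\mathbb R^n\},\qquad \mathcal F_{L+1}=\Big\{\Big(\sum_jG_j^2\Big)^{1/2}:G_j\in\mathcal S_{L+1}\Big\}.\tag{3}$$

We use the same symbols for any number of inputs. Each class is closed under precomposition with an affine layer, and in particular under setting some inputs to zero.

### 3.2 Admissible uncertainty responses

Perfectly correlated noise sources add in standard deviation, and independent ones add in variance. A backbone obeys one inequality for each kind of addition.

**Definition 2.** A function $N:\mathbb R_+^n\to\mathbb R_+$ is *admissible* if $N(\lambda\sigma)=\lambda N(\sigma)$ for $\lambda\ge0$ and

$$N(\sigma+\tau)\le N(\sigma)+N(\tau),\qquad N\big(\sqrt{\sigma^2+\tau^2}\big)^2\ge N(\sigma)^2+N(\tau)^2.\tag{4}$$

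It is an *admissible norm* if also $N(e_i)>0$ for every $i$.

An admissible function is monotone and convex, and $v\mapsto N(\sqrt v)^2$ is concave. Through $x\mapsto N(|x|)$, admissible norms are exactly the lattice norms with 2-concavity constant one.

**Proposition 1.** *Every backbone response is admissible. A function is admissible if and only if it has the form*

$$N_{\mathcal W}(\sigma)=\max_{w\in\mathcal W}\sum_i\sqrt{w_i}\,\sigma_i$$

*for a nonempty compact convex set $\mathcal W\subset\mathbb R_+^n$.*

This is a form of standard lattice duality (Lindenstrauss and Tzafriri, 1979, Section 1.d). Appendix A contains a direct proof.

**Remark 1.** Suppose that $\mathcal W$ is a convex set of reference variance maps, each with total variance one. The squared Wasserstein-2 distance to this set is

$$\min_{w\in\mathcal W}W_2^2\big(\mathcal N(0,\operatorname{diag}\sigma^2),\mathcal N(0,\operatorname{diag}w)\big)=\|\sigma\|_2^2+1-2N_{\mathcal W}(\sigma).$$

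Thus $N_{\mathcal W}$ measures how well the input uncertainty matches the reference set.

We measure approximation by the *distortion*

$$\delta_L(N)=\inf\{D\ge1:\ N/D\le F\le N\text{ for some }F\in\mathcal F_L\},\qquad 0\le L\le\infty.$$

### 3.3 A strict hierarchy in pooling depth

For a norm $H$, let $\ell_p^k(H)$ denote the norm $(\sum_{i=1}^kH(\sigma^{(i)})^p)^{1/p}$ on $k$ disjoint blocks of inputs. Fix an integer $m\ge2$ and define

$$H_0=\ell_1^m,\qquad H_{L+1}=\ell_1^m\big(\ell_2^{2n_L}(H_L)\big),$$

where $n_L$ is the number of inputs of $H_L$. Since $n_{L+1}=2mn_L^2$, we have $n_L=(2m^2)^{2^L}/(2m)$.

**Proposition 2.** *For every $L\ge0$ and $m\ge2$, the norm $H_L$ belongs to $\mathcal F_{L+1}$, and*

$$7^{-L/2}\sqrt m\ \le\ \delta_L(H_L)\ \le\ \sqrt m .$$

The proof is in Appendix B.

**Remark 2.** Up to scale, $H_L$ is computed by a single-channel network that alternates non-overlapping pooling with strided convolutions whose filters are constant. For fixed $L$, the gap is polynomial in $n_L$ and is determined up to a constant.

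### 3.4 Worst-case distortion at every depth

Since every pooling layer enlarges the class, one might expect deep backbones to approach all admissible norms. Our main result shows that they do not. Let $\Delta_L(n)$ be the supremum of $\delta_L(N)$ over admissible norms on $n$ inputs.

**Proposition 3.** *There is an absolute constant $c>0$ such that, for all $n\ge2$,*

$$\Delta_0(n)=\sqrt n,\qquad c\,\frac{n^{1/4}}{\sqrt{\log n}}\ \le\ \Delta_L(n)\ \le\ n^{1/4}\quad\text{for every }1\le L\le\infty.$$

The upper bounds are proved in Appendix A and the lower bounds in Appendix C.

**Remark 3.** The first pooling layer improves the worst case by a factor of at least $n^{1/4}$. All further layers together improve it by at most $O(\sqrt{\log n})$.

### 3.5 Linear embeddings into iterated sums

The distortion $\delta_L$ compares two norms in the same coordinates. Allowing an arbitrary linear map changes it only by a constant.

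**Proposition 4.** *Let $N$ be an admissible norm on $n$ inputs, let $F\in\mathcal F_L$ have $k$ inputs, and let $J:\mathbb R^n\to\mathbb R^k$ be linear. If $N(|x|)/D\le F(|Jx|)\le N(|x|)$ for all $x$, then $D\ge\delta_L(N)/\sqrt2$.*

The proof is in Appendix A.

**Remark 4.** Consequently, some $n$-dimensional 2-concave lattice requires distortion $n^{1/4-o(1)}$ to embed linearly into any space built from $\mathbb R$ by finitely many $\ell_1$ and $\ell_2$ sums. This is the exponent that Kwapień and Schütt obtained for $L_1$ alone. By Proposition 3, it cannot be increased.

## 4 Backbones & Outlier Detection

The lower bound at unlimited depth comes from a detection task on variance maps. Let $q\ge53$ be prime, index the pixels of a $q\times q$ image by $\mathbb F_q^2$, and put

$$r=\lceil4\log_2q\rceil,\qquad t=2r+1\le q,\qquad\eta=q^{-2}.$$

For a set $A$ of pixels, let $\sigma^A=\sqrt{\mathbf 1_A+\eta}$. This input is uncertain on $A$ and has a small background variance everywhere. We consider two random sets.

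- **Inliers.** The set $S$ is the union of the graphs of two independent uniform polynomials over $\mathbb F_q$ of degree less than $t$.
- **Outliers.** The set $T$ is the graph of a uniform monic polynomial of degree $t$.

Let $\mathcal W$ be the convex hull of the vectors $\mathbf 1_T/q$ over all outlier sets $T$. Every pixel lies in such a set, so $N_{\mathcal W}$ is an admissible norm.

**Proposition 5.** *Every outlier and every inlier satisfy*

$$N_{\mathcal W}(\sigma^T)\ge\sqrt q,\qquad N_{\mathcal W}(\sigma^S)\le2\sqrt t+1.\tag{5}$$

*In contrast, every backbone response $F$, of any depth and width, satisfies*

$$\mathbb E\,F(\sigma^T)^2\le(1+1/q)^2\ \mathbb E\,F(\sigma^S)^2.\tag{6}$$

*Inequality (6) remains true if the graph may also contain units of constant positive variance and product-of-experts units, which send positive variances $v_0,v_1$ to $(1/v_0+1/v_1)^{-1}$.*

The proof is in Appendix C.

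**Remark 5.** The admissible score assigns each outlier a variance larger than that of any inlier by a factor of order at least $q/\log q$. On average, a backbone achieves at most $1+O(1/q)$. Depth does not enter the bound because the proof tracks a weighted operator norm inequality that both (1) and (2) preserve with no loss.

## 5 Discussion & Conclusion

Barycentre pooling agrees with average pooling on means, but on uncertainty it acts as a nonlinearity. Each additional pooling layer makes new responses available, and width cannot replace it. Yet the worst-case approximation exponent stops improving after the first such layer.

These results concern the backbone only. DistGP activations let means and variances interact, and our lower bounds do not apply to networks containing them. Proposition 5 identifies a task for which some such further nonlinearity is necessary. The task is algebraic, and we make no claim that it resembles imaging data. The upper bound for one pooling layer uses dense weights and a wide pooling window.

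Two quantitative questions remain open. A factor $\sqrt{\log n}$ separates the bounds in Proposition 3. We also do not know whether the gap in Proposition 2 can be obtained with $m^{O(L)}$ inputs.

## Appendix A. Proving the representation, upper bounds and embedding bound

This appendix establishes Propositions 1 and 4 and the upper bounds in Proposition 3.

**Proof of Proposition 1.** Coordinate functions are admissible. Nonnegative multiples, sums and $\ell_2$ sums preserve homogeneity and the first inequality in (4). Multiples and $\ell_2$ sums clearly preserve the second. Sums preserve it because

$$\sum_j\sqrt{a_j^2+b_j^2}\ge\Big(\Big(\sum_ja_j\Big)^2+\Big(\sum_jb_j\Big)^2\Big)^{1/2}.$$

Hence every response is admissible.

Next, $N_{\mathcal W}$ is homogeneous and subadditive as a maximum of linear functions. Let $w,w'$ attain $a=N_{\mathcal W}(\sigma)$ and $b=N_{\mathcal W}(\tau)$, where we may assume $a^2+b^2>0$. By Cauchy–Schwarz,

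$$\sum_i\sqrt{a^2w_i+b^2w_i'}\,\sqrt{\sigma_i^2+\tau_i^2}\ \ge\ \sum_i\Big(a\sqrt{w_i}\,\sigma_i+b\sqrt{w_i'}\,\tau_i\Big)=a^2+b^2.$$

Since $(a^2w+b^2w')/(a^2+b^2)\in\mathcal W$, the second inequality in (4) follows.

Conversely, let $N$ be admissible and set

$$\mathcal W=\{w\ge0:\ \langle\sqrt w,\sigma\rangle\le N(\sigma)\text{ for all }\sigma\ge0\}.\tag{7}$$

This set is compact, contains $0$, and is closed under decreasing coordinates within $\mathbb R_+^n$.

For convexity, take $w,w'\in\mathcal W$ and $z=\theta w+(1-\theta)w'$ with $\theta\in[0,1]$. Given $\sigma$, put $\alpha=\sigma\sqrt{\theta w/z}$ and $\beta=\sigma\sqrt{(1-\theta)w'/z}$, with value zero wherever $z_i=0$. Then $\alpha^2+\beta^2\le\sigma^2$, and

$$\langle\sqrt z,\sigma\rangle=\sqrt\theta\,\langle\sqrt w,\alpha\rangle+\sqrt{1-\theta}\,\langle\sqrt{w'},\beta\rangle\le\sqrt{N(\alpha)^2+N(\beta)^2}\le N(\sigma).$$

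Finally, for each $\sigma\ge0$, Hahn–Banach gives $y$ with $\langle y,\sigma\rangle=N(\sigma)$ and $\langle y,x\rangle\le N(|x|)$ for all $x$. Then $y^2\in\mathcal W$ and $\langle|y|,\sigma\rangle\ge N(\sigma)$, so $N=N_{\mathcal W}$. ∎

**Proof of the upper bounds in Proposition 3.** We combine an axis-aligned John ellipsoid, as used by Goemans et al. (2009), with stable random variables, as used by Bretagnolle et al. (1966).

Let $N$ be an admissible norm and take $\mathcal W$ from (7). The set $\{w\in\mathbb R^n:|w|\in\mathcal W\}$ is a convex body invariant under sign changes. By uniqueness, its John ellipsoid is axis-aligned, say $\mathcal E=\{w:\sum_i(w_i/b_i)^2\le1\}$ with $b_i>0$.

The substitution $y=\sqrt{w/b}$ maps the nonnegative part of $\mathcal E$ onto that of the $\ell_4$ unit ball. The maximum of $\langle\sqrt w,\sigma\rangle$ over this part is therefore $\|\sqrt b\,\sigma\|_{4/3}$, and Theorem A gives

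$$\|\sqrt b\,\sigma\|_{4/3}\le N(\sigma)\le n^{1/4}\|\sqrt b\,\sigma\|_{4/3}.\tag{8}$$

Since $\|x\|_2\le\|x\|_{4/3}\le n^{1/4}\|x\|_2$, we obtain $\delta_0(N)\le\sqrt n$.

For independent copies $\xi_{ji}$ of the variable in Theorem B, define

$$F_k(\sigma)=\frac1k\sum_{j=1}^k\Big(\sum_i\xi_{ji}b_i\sigma_i^2\Big)^{1/2}\in\mathcal F_1.$$

By Theorem B and the strong law, almost surely $F_k(\sigma)\to(\mathbb E\sqrt\xi)\,\|\sqrt b\,\sigma\|_{4/3}$ at every rational $\sigma$. The values $F_k(e_i)$ are then bounded in $k$, so the $F_k$ are uniformly Lipschitz and converge uniformly on the nonnegative unit sphere. After rescaling, (8) yields $\delta_1(N)\le n^{1/4}$. ∎

**Proof of Proposition 4.** This is the usual square-function argument. Let $G(\sigma)=F(\sqrt{(J\odot J)\sigma^2})$, where $\odot$ is the entrywise product. This is $F$ preceded by an affine layer, so $G\in\mathcal F_L$.

For independent uniform signs $\zeta$, put $Z=|J(\zeta\sigma)|$. Then $\mathbb EZ^2=(J\odot J)\sigma^2$, and Theorem D gives $\mathbb EZ\ge\sqrt{\mathbb EZ^2/2}$ entrywise. Convexity and monotonicity of $F$, and concavity of $v\mapsto F(\sqrt v)^2$, imply

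$$N(\sigma)\ge\mathbb EF(Z)\ge G(\sigma)/\sqrt2,\qquad N(\sigma)^2/D^2\le\mathbb EF(Z)^2\le G(\sigma)^2.$$

Thus $N/(\sqrt2D)\le G/\sqrt2\le N$. ∎

## Appendix B. Deriving the depth hierarchy

Throughout this appendix, $H$ is an admissible norm on $n$ inputs with $H(e_j)=1$ for all $j$. By (4), $H\ge\|\cdot\|_2$. The class $\mathcal C$ is any of the $\mathcal F_L$ or $\mathcal S_{L+1}$.

A *$(p,\varepsilon)$-certificate* for $H$ against $\mathcal C$ is a pair of finitely supported random vectors $X,Y\in\mathbb R_+^n$ such that $H(X)=H(Y)=1$ almost surely and

$$\mathbb EF(X)^p\le\varepsilon^p\,\mathbb EF(Y)^p\qquad\text{for all }F\in\mathcal C.$$

Given a certificate, $H/D\le F\le H$ with $F\in\mathcal C$ forces $D\ge1/\varepsilon$.

By linearity and (3), a certificate with $p=1$ against $\mathcal F_L$ also works against $\mathcal S_{L+1}$. Likewise, one with $p=2$ against $\mathcal S_{L+1}$ also works against $\mathcal F_{L+1}$. The next two lemmas switch between the exponents. We write $e_i\otimes x$ for $x$ placed in block $i$, and $F_i(x)=F(e_i\otimes x)$. If $F\in\mathcal C$, then $F_i\in\mathcal C$.

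**Lemma 1.** *If $H$ has a $(2,\varepsilon)$-certificate against $\mathcal C$, then $\ell_2^{2n}(H)$ has a $(1,\sqrt6\,\varepsilon)$-certificate against $\mathcal C$.*

**Proof.** Put $k=2n$. Let $\hat Y$ equal $Y$ with probability $1/2$, and each $e_j$ with probability $1/k$. Take independent copies $\hat Y_1,\dots,\hat Y_k$ and an independent uniform index $I\in\{1,\dots,k\}$. The vectors

$$X'=e_I\otimes X,\qquad Y'=k^{-1/2}\sum_ie_i\otimes\hat Y_i$$

have norm one in $\ell_2^k(H)$.

Fix $F\in\mathcal C$, and let $V_i=F_i(\hat Y_i)^2$ and $a_i=\mathbb EV_i$. Since $\mathbb EF_i(Y)^2\le2a_i$, the given certificate implies

$$\mathbb EF(X')\le\frac{\sqrt2\,\varepsilon}{k}\sum_i\sqrt{a_i}.\tag{9}$$

As $\|\hat Y_i\|_2\le1$, subadditivity and Cauchy–Schwarz give $V_i\le\sum_jF_i(e_j)^2\le ka_i$.

The next step is a correlation-gap estimate, in the sense of Agrawal et al. (2012). For $\lambda>0$, convexity on $[0,ka_i]$ gives $\mathbb Ee^{-\lambda V_i}\le1-(1-e^{-\lambda ka_i})/k$. Put $s=k^{-1}\sum_i(1-e^{-\lambda ka_i})\in[0,1]$. By independence,

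$$1-\mathbb Ee^{-\lambda\sum_iV_i}\ge1-e^{-s}\ge(1-1/e)\,s.$$

Integrating with the identity $\sqrt z=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\lambda z})\lambda^{-3/2}\,d\lambda$ yields

$$\mathbb E\Big(\sum_iV_i\Big)^{1/2}\ge\frac{1-1/e}{k}\sum_i\sqrt{ka_i}.$$

The second inequality in (4) gives $F(Y')^2\ge k^{-1}\sum_iV_i$. Hence $\mathbb EF(Y')\ge(1-1/e)\,k^{-1}\sum_i\sqrt{a_i}$. Comparing with (9) proves the lemma, since $\sqrt2/(1-1/e)<\sqrt6$. ∎

**Lemma 2.** *If $H$ has a $(1,\varepsilon)$-certificate against $\mathcal C$, then $\ell_1^m(H)$ has a $(2,\sqrt{\varepsilon^2+1/m})$-certificate against $\mathcal C$.*

**Proof.** Take independent copies $X_1,\dots,X_m$ of $X$ and an independent uniform index $I\in\{1,\dots,m\}$. Set $X'=m^{-1}\sum_ie_i\otimes X_i$. For $F\in\mathcal C$, subadditivity gives

$$\mathbb EF(X')\le\frac1m\sum_i\mathbb EF_i(X)\le\varepsilon\,\mathbb EF(e_I\otimes Y).$$

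Setting block $i$ to zero changes $F(X')$ by at most $F_i(X_i)/m$. Theorem C therefore gives $\operatorname{Var}F(X')\le m^{-1}\mathbb EF(e_I\otimes X)^2$, and so

$$\mathbb EF(X')^2\le\varepsilon^2\,\mathbb EF(e_I\otimes Y)^2+\frac1m\,\mathbb EF(e_I\otimes X)^2.$$

Let $Y'$ be the mixture of $e_I\otimes Y$ and $e_I\otimes X$ with probabilities proportional to $\varepsilon^2$ and $1/m$. The right side equals $(\varepsilon^2+1/m)\,\mathbb EF(Y')^2$. Both $X'$ and $Y'$ have norm one in $\ell_1^m(H)$. ∎

**Proof of Proposition 2.** We show by induction that $H_L$ has a $(2,\varepsilon_L)$-certificate against $\mathcal F_L$, where $\varepsilon_L^2=7^L/m$.

For $L=0$, take $X=(1/m,\dots,1/m)$ and let $Y$ be a uniform basis vector. If $F(\sigma)=\|a\sigma\|_2$, then $F(X)^2=\|a\|_2^2/m^2=\mathbb EF(Y)^2/m$.

For the inductive step, Lemma 1 gives a $(1,\sqrt6\,\varepsilon_L)$-certificate for $\ell_2^{2n_L}(H_L)$ against $\mathcal F_L$, hence against $\mathcal S_{L+1}$. Lemma 2 then gives a certificate with $p=2$ for $H_{L+1}$ against $\mathcal S_{L+1}$, hence against $\mathcal F_{L+1}$. Its squared parameter is $6\varepsilon_L^2+1/m\le\varepsilon_{L+1}^2$. This proves the lower bound.

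The definition of $H_L$ has $L+1$ levels of $\ell_1$ sums, so $H_L\in\mathcal F_{L+1}$. Replacing the outermost $\ell_1^m$ by $\ell_2^m$ gives $F\in\mathcal F_L$ with $H_L/\sqrt m\le F\le H_L$. ∎

## Appendix C. Proving the lower bound at unlimited depth

We construct one linear operator between functions on inliers and functions on outliers, and bound it separately for each pixel. This resembles the adversary method in quantum query complexity (Høyer et al., 2007). The polynomial graphs are the designs of Nisan and Wigderson (1994). Combining noise with bounded independence is familiar from pseudorandomness (Haramaty et al., 2018).

**An inequality preserved by every unit.** Let $\Omega,\Omega'$ be finite sets with uniform probability measures. Fix a linear map $\Gamma:L^2(\Omega)\to L^2(\Omega')$ and a constant $C>0$. Call a pair of strictly positive functions $(u,u')$ on $\Omega,\Omega'$ *good* if

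$$\mathbb E_{\Omega'}\big[u'(\Gamma h)^2\big]\le C^2\,\mathbb E_\Omega\big[uh^2\big]\qquad\text{for all }h.\tag{10}$$

**Lemma 3.** *Good pairs are closed under positive linear combinations, under the geometric mean $\sqrt{u_0u_1}$, and under the parallel sum $(1/u_0+1/u_1)^{-1}$, each applied to both components.*

**Proof.** The first claim holds because (10) is linear in $(u,u')$.

The second is a case of Stein and Weiss (1958), and has a short direct proof. Denote multiplication operators by capital letters. Goodness of $(u_j,u_j')$ says that $A_j=(U_j')^{1/2}\Gamma U_j^{-1/2}$ has norm at most $C$. Put

$$B=(U_0'U_1')^{1/4}\,\Gamma\,(U_0U_1)^{-1/4},\qquad M=U_0^{1/4}U_1^{-1/4}.$$

Then $B^*B=MA_0^*A_1M^{-1}$. Thus $\|B\|^2$ is the spectral radius of $A_0^*A_1$, which is at most $C^2$.

For the third claim, taking adjoints shows that (10) is equivalent to

$$\mathbb E_\Omega\big[(\Gamma^*g)^2/u\big]\le C^2\,\mathbb E_{\Omega'}\big[g^2/u'\big]\qquad\text{for all }g.$$

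This condition is linear in $(1/u,1/u')$. ∎

**Proof of Proposition 5.**

*Step 1: the admissible score.* Choosing $w=\mathbf 1_T/q$ gives $N_{\mathcal W}(\sigma^T)\ge\sqrt q$.

A monic polynomial of degree $t$ agrees with a polynomial of lower degree at no more than $t$ points. Hence $|S\cap T|\le2t$ for every inlier and outlier, and $\sum_{i\in S}w_i\le2t/q$ for every $w\in\mathcal W$. Since $|S|\le2q$ and $\sum_iw_i=1$, Cauchy–Schwarz gives

$$N_{\mathcal W}(\mathbf 1_S)\le2\sqrt t,\qquad N_{\mathcal W}(\mathbf 1)\le q.$$

Now (5) follows from $\sigma^S\le\mathbf 1_S+\mathbf 1/q$.

*Step 2: a fully independent model.* Let $a,b$ be independent uniform functions $\mathbb F_q\to\mathbb F_q$. Independently in each column $x$, let $c_x$ equal $a_x$ or $b_x$ according to a fair coin. Then $c$ is also a uniform function. We write $\mathbb E_0$ for expectation in this model and define $Rh=\mathbb E_0[h(a,b)\mid c]$.

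Choose a real orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{q-1}$ for the uniform measure on $\mathbb F_q$. For a multi-index $\alpha\in\{0,\dots,q-1\}^{\mathbb F_q}$, let $|\alpha|$ be its number of nonzero entries, and set

$$\Phi_\alpha(c)=\prod_{x:\alpha_x\ne0}\phi_{\alpha_x}(c_x),\qquad\Psi_\alpha(a,b)=\prod_{x:\alpha_x\ne0}\frac{\phi_{\alpha_x}(a_x)+\phi_{\alpha_x}(b_x)}{\sqrt2}.$$

The $\Phi_\alpha$ form an orthonormal basis, and the $\Psi_\alpha$ form an orthonormal system. Since $\mathbb E_0[\Phi_\alpha(c)\mid a,b]=2^{-|\alpha|/2}\Psi_\alpha$, we have

$$Rh=\sum_\alpha2^{-|\alpha|/2}\,\mathbb E_0[h\Psi_\alpha]\,\Phi_\alpha.$$

Let $R_r$ keep only the terms with $|\alpha|\le r$. By Bessel's inequality, $\|R-R_r\|^2\le2^{-(r+1)}\le1/(2q^4)$.

Fix a pixel $(x,y)$ and put

$$u=\mathbf 1\{y\in\{a_x,b_x\}\}+\eta,\qquad u'=\mathbf 1\{y=c_x\}+\eta.$$

The function $u'$ depends only on $c$, and $u'\le u$ almost surely. Conditional Jensen therefore gives

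$$\mathbb E_0[u'(Rh)^2]\le\mathbb E_0[u'h^2]\le\mathbb E_0[uh^2].$$

Using $u'\le1+\eta$, $u\ge\eta$ and $(1+\eta)/\eta=q^2+1$, we also obtain

$$\mathbb E_0\big[u'((R-R_r)h)^2\big]\le\frac{q^2+1}{2q^4}\,\mathbb E_0[uh^2]\le q^{-2}\,\mathbb E_0[uh^2].$$

By the triangle inequality,

$$\mathbb E_0\big[u'(R_rh)^2\big]\le(1+1/q)^2\,\mathbb E_0[uh^2]\qquad\text{for all }h.\tag{11}$$

*Step 3: transfer to polynomials.* Let $\Omega$ be the set of pairs $(a,b)$ of polynomial functions of degree less than $t$. Let $\Omega'$ be the set of functions $c$ given by monic polynomials of degree $t$. On these sets, $u$ and $u'$ are the variances of pixel $(x,y)$ in the inlier and outlier inputs.

By Lagrange interpolation, any $t$ columns have the same law under $\Omega$, or under $\Omega'$, as in the independent model. In particular, the $\Psi_\alpha$ with $|\alpha|\le r$ are orthonormal on $\Omega$, and the corresponding $\Phi_\alpha$ are orthonormal on $\Omega'$. Define

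$$\Gamma h=\sum_{|\alpha|\le r}2^{-|\alpha|/2}\,\mathbb E_\Omega[h\Psi_\alpha]\,\Phi_\alpha\big|_{\Omega'}.$$

This operator does not depend on the pixel. It satisfies $\Gamma1=1$ and $\|\Gamma\|\le1$. We claim that $(u,u')$ is good with $C=1+1/q$.

Given $h$ on $\Omega$, let $g=\sum_{|\beta|\le r}g_\beta\Psi_\beta$ be the orthogonal projection of $uh$ onto the span of these $\Psi_\beta$, for the inner product $\mathbb E_\Omega[f_1f_2/u]$. Extend $g$ to all pairs $(a,b)$ by the same formula, and put $\tilde h=g/u$.

For $|\alpha|,|\beta|\le r$, the function $\Psi_\alpha\Psi_\beta/u$ involves at most $2r+1=t$ columns. Its expectations under $\mathbb E_0$ and $\mathbb E_\Omega$ therefore agree. It follows that

$$\mathbb E_0[\tilde h\Psi_\alpha]=\mathbb E_\Omega[g\Psi_\alpha/u]=\mathbb E_\Omega[h\Psi_\alpha]\qquad(|\alpha|\le r),$$

$$\mathbb E_0[u\tilde h^2]=\mathbb E_\Omega[g^2/u]\le\mathbb E_\Omega[uh^2].$$

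By the first line, $R_r\tilde h$ and $\Gamma h$ have the same coefficients in the $\Phi_\alpha$. Each product $u'\Phi_\alpha\Phi_\beta$ also involves at most $t$ columns. Applying (11) to $\tilde h$ and then the second line gives

$$\mathbb E_{\Omega'}[u'(\Gamma h)^2]=\mathbb E_0[u'(R_r\tilde h)^2]\le C^2\,\mathbb E_\Omega[uh^2],$$

which proves the claim.

*Step 4: induction through the backbone.* On strictly positive inputs, the variance of each unit is either identically zero or always positive. Discard the zero units and zero weights. If the output is discarded, (6) is trivial.

To each remaining unit, associate the pair formed by its variance on $\Omega$ and its variance on $\Omega'$. The input pairs are good by Step 3. An affine unit has variance $\sum_ja_j^2u_j$, and a pooling unit has variance

$$\Big(\sum_j\theta_j\sqrt{u_j}\Big)^2=\sum_{j,k}\theta_j\theta_k\sqrt{u_ju_k}.$$

By Lemma 3, both operations preserve goodness with the same $C$, as does a product-of-experts unit. Units of constant variance are good because $\|\Gamma\|\le1$.

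The output pair is therefore good. Taking $h=1$ in (10) and using $\Gamma1=1$ gives (6). ∎

**Proof of the lower bounds in Proposition 3.** Proposition 2 with $L=0$ and $m=n$ gives $\Delta_0(n)\ge\sqrt n$.

Suppose that $N_{\mathcal W}/D\le F\le N_{\mathcal W}$ for some $F\in\mathcal F_\infty$. Then (5) and (6) give

$$D\ge\frac{\sqrt q}{(1+1/q)(2\sqrt t+1)},\qquad\text{where }t\le8\log_2q+3.$$

For $n\ge106^2$, Bertrand's postulate provides a prime $q\ge53$ with $\sqrt n/2\le q\le\sqrt n$. Extend $N_{\mathcal W}$ to an admissible norm on $n$ inputs by adding the sum of the remaining coordinates. Setting those coordinates to zero shows that the same bound on $D$ applies.

Hence $\Delta_L(n)\ge\Delta_\infty(n)\ge c\,n^{1/4}/\sqrt{\log n}$. The finitely many smaller $n$ are covered by decreasing $c$, since every distortion is at least one. ∎
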